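\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\sH}{\mathcal H}
\newcommand{\sI}{\mathcal I}
\newcommand{\sS}{\mathcal S}
\newcommand{\sL}{\mathcal L}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\zbar}{\bar z}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sparse Approximation of a Kernel Mean\\ Without Knowing the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse kernel mean is most useful when it can be built before the kernel and its bandwidth are chosen. Geometric selection rules allow this, but their error can be far above that of spectral methods, which must be rerun for each kernel. We determine the cost of having both advantages. For any data set in any dimension, one set of $O(k\log(1/\eps))$ points with fixed weights attains the rank-$k$ spectral error bound, up to a constant factor and an additive $\eps$, simultaneously for all Gaussian scale mixtures. These include the Gaussian, Laplacian, Student and Mat\'ern kernels at every bandwidth. The guarantee covers both the kernel mean, with probability weights, and the Nystr\"om approximation, and the construction takes time nearly linear in the sample size. For the Nystr\"om approximation this size is optimal. For the mean alone, the optimal size is $\Theta(k\log(1/\eps)/\log\log(1/\eps))$ when $2^{-k}\le\eps\le k^{-2}$. The proofs rest on a dimension-free trace inequality between Gaussian kernel matrices of different bandwidths.
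\end{abstract}

\section{Introduction}

Given data $x_1,\dots,x_n\in\bbR^d$ and a kernel $\phi$, write $z_i=\phi(\cdot,x_i)$. The \emph{kernel mean} and a \emph{sparse approximation} of it are
$$
\zbar=\frac1n\sum_{i=1}^n z_i,\qquad z_\alpha=\sum_{i\in\sI}\alpha_iz_i,
$$
where $\sI\subseteq[n]:=\{1,\dots,n\}$ is small.

Cruz Cort\'es and Scott \cite{CS} proposed choosing $\sI$ with the greedy $k$-center algorithm. Their selection takes linear time and never consults the kernel, so one set serves an entire bandwidth search. Its accuracy, however, is governed by a covering radius. Later methods are much more accurate. With $O(k)$ points they reach squared error $T_k/k$, where $T_k$ is the sum of all but the $k$ largest eigenvalues of the normalized kernel matrix \cite{DKU,NSU}. But their points and weights are fitted to one kernel.

We show that the spectral bound can be reached without knowing the kernel. There is a single probability vector $\alpha$ such that
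$$
\|\zbar-z_\alpha\|^2\le \frac{T_k(\phi)}{k}+\eps
$$
for every normalized continuous radial kernel that is positive definite in all dimensions. Its support has size $O(k\log(1/\eps)/\log\log(1/\eps))$. This size does not depend on $n$, on $d$, or on the range of distances or bandwidths, and its order cannot be improved. We also solve the corresponding problem for the Nystr\"om method, where the answer is $\Theta(k\log(1/\eps))$.

Section \ref{sec:motivation} gives the motivation and the class of kernels. Section \ref{sec:problem} states the two problems, and Section \ref{sec:related} reviews earlier work and lists our results. Section \ref{sec:subset} proves the trace inequality and applies it to the Nystr\"om method. Section \ref{sec:mean} constructs the sparse mean and gives a fast algorithm. Section \ref{sec:lower} proves the lower bounds.

\section{Motivating Applications}\label{sec:motivation}

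\subsection{Choosing the Kernel After Compression}

The bandwidth of a kernel density estimator or a kernel mean embedding is usually found by search. In the class proportion experiment of \cite{CS}, the set $\sI$ is computed once and reused throughout such a search. Sparse Gaussian process regression raises the same issue. Its accuracy is controlled by the trace error of a Nystr\"om approximation \cite{Burt}, and the kernel changes whenever the hyperparameters are updated. Since the final kernel depends on the compressed data, one wants a guarantee that holds for all candidate kernels at once. For density estimation, one also wants $\alpha$ to be a probability vector, so that $z_\alpha$ is a density.

\subsection{The Class of Kernels}

As in \cite{CS}, the functions $\phi(\cdot,x)$ lie in an inner product space $\sH$, such as a reproducing kernel Hilbert space (RKHS) or $L^2(\bbR^d)$.

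\begin{defn}
We call $\phi$ a \emph{Schoenberg kernel} if there is a probability measure $\pi$ on $[0,\infty)$ such that
$$
\langle\phi(\cdot,x),\phi(\cdot,x')\rangle_\sH=\int e^{-t\|x-x'\|^2}\,d\pi(t)\qquad\text{for all }x,x'.
$$
\end{defn}

By Schoenberg's theorem \cite{Sch}, these integrals are exactly the continuous functions $g(\|x-x'\|)$ with $g(0)=1$ that are positive definite in every dimension. Up to normalization, the class contains the Gaussian, Laplacian, Student and Mat\'ern kernels with their RKHS inner products, for all parameter values. When these kernels are normalized as densities, it also contains them with the $L^2$ inner product, because a convolution of Gaussian scale mixtures is again one.

Our bounds do not involve $d$, and our algorithm reads only pairwise distances. The results therefore persist when $\|x-x'\|^2$ is replaced by any squared Hilbertian metric, such as $\|x-x'\|_1$.

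\section{Problem Formulation}\label{sec:problem}

Let $K=(\langle z_i,z_l\rangle)_{i,l\in[n]}$, and let $T_k(\phi)$ be the sum of all but the $k$ largest eigenvalues of $K/n$. Equivalently,
\begin{equation}\label{eq:tail}
T_k(\phi)=\min_{\dim U\le k}\frac1n\sum_i\dist(z_i,U)^2=\min_{P}\frac1n\tr\big((I-P)K\big),
\end{equation}
where $U$ ranges over subspaces of $\sH$ and $P$ over orthogonal projections of rank at most $k$. Given $k$ and $\eps$, we seek a small set $\sI$, a probability vector $\alpha$ on $\sI$, and a matrix $A\in\bbR^{n\times\sI}$ such that
\begin{align}
\|\zbar-z_\alpha\|^2&\le T_k(\phi)/k+\eps,\label{eq:mean}\\
\frac1n\sum_{i=1}^n\Big\|z_i-\sum_{l\in\sI}A_{il}z_l\Big\|^2&\le C\,T_k(\phi)+\eps\label{eq:nys}
\end{align}
for \emph{every} Schoenberg kernel $\phi$. The objects $\sI,\alpha,A$ may depend on the data, but not on $\phi$.

Let $\tilde K_\sI$ be the Nystr\"om approximation of $K$ from the columns in $\sI$. The minimum of the left side of \eqref{eq:nys} over $A$ is $\frac1n\tr(K-\tilde K_\sI)$, so \eqref{eq:nys} bounds the Nystr\"om trace error.

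Throughout, $k\ge1$ is an integer, $0<\eps\le1/16$, $\log$ is to base two, and
$$
L:=\log(1/\eps).
$$
The letters $C,c$ denote positive absolute constants that may change between occurrences.

\section{Related Work and Contributions}\label{sec:related}

For a known kernel, both problems are well understood. Spectral bounds for the mean were obtained by leverage sampling \cite{Bach}, recombination \cite{HOL} and thinning \cite{Carrell}. The bound $T_k/k$ with $O(k)$ signed weights follows from Dolbeault, Krieg and Ullrich \cite{DKU}. Neumayer, Sch\"afer and Ullrich \cite{NSU} recently obtained it with nonnegative weights. As they discuss, no better general bound in terms of the eigenvalues is possible. For \eqref{eq:nys}, $O(k)$ columns suffice \cite{GS}, and there are fast methods with logarithmic oversampling \cite{MM,RPC}. All of these constructions use the kernel.

Selection rules that ignore the kernel have guarantees of a different kind. Samples that approximate the mass of every ball work for all bandwidths \cite{Joshi}, but their error bounds do not adapt to the spectrum. Geometric rules \cite{DSW,CS,CCX} are analyzed through a covering radius. In particular, \cite{CS} proves that a set of size $k$ with optimal weights has squared error at most $(1-k/n)^2(1-\nu_\sI^2)$, where $\nu_\sI=\min_{l\notin\sI}\max_{i\in\sI}\langle z_i,z_l\rangle$. By \eqref{eq:tail}, $T_k\le(1-k/n)(1-\nu_\sI^2)$. So for $k\le n/2$, the quantity $T_k/k$ is smaller than that bound by a factor of at least $k/2$.

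The gap can be much larger, and it is not only a matter of analysis. Suppose that all but $\eps n$ points are divided equally between two nearby locations, and that the rest are distant, widely separated outliers. Then $T_2\le\eps$ for every Schoenberg kernel. Yet the greedy $k$-center algorithm selects every outlier before it has selected both locations.

The closest work on families of kernels is that of Kressner, Latz, Massei and Ullmann \cite{KLMU}. They select one index set for a range of kernel parameters, using a separable expansion of the kernel and a greedy search over a finite set of parameter values. Khan and Saibaba \cite{KS} interpolate in the parameter, and Kressner and Lam \cite{KL} reuse one random sketch for all parameter values. These methods work on a prescribed parameter domain. We know of no earlier result that gives \eqref{eq:mean} or \eqref{eq:nys} for all Schoenberg kernels with a number of points near $k$.

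Several of our tools are borrowed. The trace inequality is derived from Choi's inequality \cite{Choi}, and it extends the Gaussian case of an inequality of Vyb\'iral \cite{Vyb}. We use spectral sparsification \cite{BSS,CNW} followed by weighted least squares, as in sampling recovery \cite{DKU}. Repeated rounding of weights comes from discrepancy theory and also underlies kernel thinning \cite{DM}. Our rounding uses partial coloring \cite{Roth,RR} and a simple relative of the Gram--Schmidt walk \cite{BDGL}.

\subsection*{Contributions}
\begin{itemize}
\item We prove a trace inequality by which a narrow Gaussian kernel controls all wider ones, with constant one in every dimension (Lemma \ref{lem:trace}).
\item We achieve \eqref{eq:nys} with $O(kL)$ points (Theorem \ref{thm:nys}).
\item We achieve \eqref{eq:mean} with $O(kL/\log L)$ points (Theorem \ref{thm:mean}).
\item We compute a solution of both problems with $O(kL)$ points in time nearly linear in $n$ (Theorem \ref{thm:time}).
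\item We show that both sizes are optimal, even for Gaussian kernels alone and even if the weights are refitted to each kernel (Theorem \ref{thm:lower}).
\end{itemize}

\section{Subset Selection and a Trace Inequality}\label{sec:subset}

For $t\in[0,\infty)$ let $K_t=(e^{-t\|x_i-x_l\|^2})_{i,l}$, and let $K_\infty=\lim_{t\to\infty}K_t$. Fix vectors $z_1^t,\dots,z_n^t\in\bbR^n$ with Gram matrix $K_t$, and write $T_k(t)$ for the corresponding eigenvalue tail.

The left sides of \eqref{eq:mean} and \eqref{eq:nys} are linear in $K=\int K_t\,d\pi(t)$. The last expression in \eqref{eq:tail} gives $T_k(\phi)\ge\int T_k(t)\,d\pi(t)$. \emph{It therefore suffices to prove \eqref{eq:mean} and \eqref{eq:nys} for every $K_t$, with the same $\alpha$ and $A$.}

\subsection{Comparing Two Bandwidths}

For weights $w\in[0,\infty)^n$ and $\lambda>0$, define the covariance matrix and the effective dimension
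$$
\Sigma_t^w=\sum_iw_i\,z_i^t(z_i^t)^T,\qquad N_w(t,\lambda)=\tr\big(\Sigma_t^w(\Sigma_t^w+\lambda I)^{-1}\big).
$$
We write $\mu=(1/n,\dots,1/n)$ for the uniform weights.

\begin{lemma}\label{lem:trace}
Let $W=\operatorname{diag}(w)$ and $M_t=W^{1/2}K_tW^{1/2}$. The function $t\mapsto N_w(t,\lambda)$ is nondecreasing, and for $0\le s\le t\le\infty$,
\begin{equation}\label{eq:trace}
\tr\big(M_s(M_t+\lambda I)^{-1}\big)\le N_w\Big(\frac{s+t}2,\lambda\Big).
\end{equation}
Consequently, there is a matrix $Y$ such that
\begin{equation}\label{eq:transfer}
\sum_iw_i\|z_i^s-Yz_i^t\|^2+\lambda\|Y\|_F^2\le\lambda N_w(t,\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The matrices $M_t$ and $\Sigma_t^w$ have the same nonzero eigenvalues, so
$$
N_w(t,\lambda)=\tr\big(M_t(M_t+\lambda I)^{-1}\big)=n-\lambda\tr(M_t+\lambda I)^{-1}.
$$
By continuity, it is enough to prove the first two claims for finite $t$.

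Let $\Phi_r(X)=K_r\circ X$ be the entrywise product. Then $\Phi_r(X)=\bbE[UXU^*]$, where $U=\operatorname{diag}(e^{\mathrm i\langle\omega,x_l\rangle})_l$ and $\omega\sim\mathcal N(0,2rI)$. For $X\succ0$,
$$
\begin{pmatrix}UXU^*&I\\ I&UX^{-1}U^*\end{pmatrix}\succeq0 .
$$
Taking the expectation and then a Schur complement gives Choi's inequality $\Phi_r(X)^{-1}\preceq\Phi_r(X^{-1})$. Since $\Phi_r(M_u+\lambda I)=M_{u+r}+\lambda I$, we obtain
\begin{equation}\label{eq:choi}
(M_{u+r}+\lambda I)^{-1}\preceq\Phi_r\big((M_u+\lambda I)^{-1}\big).
\end{equation}
The map $\Phi_r$ preserves the trace, so $N_w$ is nondecreasing.

Now take $u=(s+t)/2$ and $r=(t-s)/2$. The map $\Phi_r$ is self-adjoint for the trace inner product, and $\Phi_r(M_s)=M_u$. Hence \eqref{eq:choi} gives
$$
\tr\big(M_s(M_t+\lambda I)^{-1}\big)\le\tr\big(\Phi_r(M_s)(M_u+\lambda I)^{-1}\big)=N_w(u,\lambda).
$$

Finally, let $F_t$ have rows $\sqrt{w_i}(z_i^t)^T$, so that $F_tF_t^T=M_t$. For every $f\in\bbR^n$,
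$$
\min_y\ \|f-F_ty\|^2+\lambda\|y\|^2=\lambda f^T(M_t+\lambda I)^{-1}f.
$$
Summing over the columns $f$ of $F_s$ shows that the minimum of the left side of \eqref{eq:transfer} is $\lambda\tr(M_s(M_t+\lambda I)^{-1})$. Apply \eqref{eq:trace} and monotonicity.
\end{proof}

For distinct points and uniform weights, the case $s=0$, $\lambda\to0$ says that $\mathbf 1^TK_t^{-1}\mathbf 1\le n$, which is Vyb\'iral's inequality for $K_t$. The usual comparison $K_s\preceq(t/s)^{d/2}K_t$ depends on both the dimension and the ratio of the bandwidths, whereas \eqref{eq:trace} depends on neither. We will also use the fact that it holds for all weights, including those produced by our constructions.

\subsection{A Ladder of Bandwidths}

We keep one bandwidth for each level of accuracy. Fix $\rho\ge2$ and set
$$
J=\lceil L/\log\rho\rceil,\qquad \lambda_j=\rho^{-j}/k\quad(0\le j\le J),\qquad q=21k.
$$

\begin{defn}
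A \emph{ladder} consists of $t_0,\dots,t_J\in[0,\infty]$ and scores $\ell_{ij}$ such that, for each $j$:
\begin{enumerate}
\item[(L1)] $\ell_{ij}\ge(z_i^{t_j})^T(\Sigma^\mu_{t_j}+\lambda_jI)^{-1}z_i^{t_j}$ for all $i$, and $\frac1n\sum_i\ell_{ij}\le q$;
\item[(L2)] $t\le t_j$ whenever $N_\mu(t,\lambda_j)\le2k$.
\end{enumerate}
\end{defn}

A ladder exists. Since $N_\mu(0,\lambda_j)\le1$, there is a largest $t_j\in[0,\infty]$ with $N_\mu(t_j,\lambda_j)\le2k$. Define the scores by equality in (L1). Their mean is then $N_\mu(t_j,\lambda_j)$. The slack in $q$ is for the fast algorithm.

For $s\ge0$, let $j(s)$ be the largest $j$ with $s\le t_j$. Since $N_\mu(s,\lambda)\le k+T_k(s)/\lambda$, property (L2) shows that $T_k(s)\le\rho^{-j}$ implies $s\le t_j$. In particular, $j(s)$ is well defined. Moreover, either $j(s)=J$ or $T_k(s)>\rho^{-j(s)-1}$. Therefore
\begin{equation}\label{eq:level}
k\lambda_{j(s)}\le\rho\,T_k(s)+\eps .
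\end{equation}
For any $w\ge0$, the matrix $\Sigma_t^{\mu+w}$ dominates both $\Sigma_t^w$ and $\Sigma_t^\mu$. So (L1) gives
\begin{equation}\label{eq:Nw}
N_w(t_j,\lambda_j)\le N_{\mu+w}(t_j,\lambda_j)\le\sum_i(\mu_i+w_i)\ell_{ij}\le q+\sum_iw_i\ell_{ij}.
\end{equation}

\subsection{Application to the Nystr\"om Method}

For positive semidefinite matrices, write $N(\Gamma)=\tr(\Gamma(\Gamma+I)^{-1})$, and write $\hat\Gamma\approx\Gamma$ if
$$
\tfrac12(\Gamma+I)\preceq\hat\Gamma+I\preceq\tfrac32(\Gamma+I).
$$
We use the following result of Cohen, Nelson and Woodruff \cite[Section 4]{CNW}, which extends \cite{BSS}. If $\|B\|\le1$ and $\|B\|_F^2\le b$ with $b\ge1$, one can find in polynomial time a diagonal matrix $S$ with $O(b)$ nonzero entries such that $\|B^TS^2B-B^TB\|\le1/2$. Applying this to the rows $a_i^T(\Gamma+I)^{-1/2}$ gives:
\begin{itemize}
\item[(S)] If $\Gamma=\sum_ia_ia_i^T$ and $N(\Gamma)\le b$, there are $u_i\ge0$, of which $O(b)$ are nonzero, with $\sum_iu_ia_ia_i^T\approx\Gamma$.
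\end{itemize}

\begin{thm}\label{thm:nys}
For every data set, there are $\sI$ with $|\sI|\le CkL$ and $A\in\bbR^{n\times\sI}$ such that \eqref{eq:nys} holds for all Schoenberg kernels.
\end{thm}

\begin{proof}
Take a ladder with $\rho=2$, and concatenate its features and scores:
$$
v_i=\bigoplus_{j=0}^J\Big(\lambda_j^{-1/2}z_i^{t_j},\ \sqrt{\ell_{ij}/q}\Big),\qquad\Gamma^w=\sum_iw_iv_iv_i^T.
$$
The function $N$ is subadditive. Indeed, if $G=\sum_aG_a$ with $G_a\succeq0$, then $N(G)=\sum_a\tr(G_a(G+I)^{-1})\le\sum_aN(G_a)$. Applying this to the Gram matrices of the blocks gives $N(\Gamma^\mu)\le(J+1)(q+1)$. By (S), there is $w\ge0$ with support $\sI$ of size $O(kL)$ such that
\begin{equation}\label{eq:sparse}
\tfrac14(\Gamma^\mu+I)\preceq\Gamma^w+I\preceq\tfrac94(\Gamma^\mu+I).
\end{equation}
These constants leave room for a second sparsification in Section \ref{sec:time}. The diagonal entry of \eqref{eq:sparse} at the $j$th score coordinate gives $\sum_iw_i\ell_{ij}\le4q$. Hence $N_{\mu+w}(t_j,\lambda_j)\le5q$ by \eqref{eq:Nw}.

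Set $A_{il}=w_l\,v_i^T(\Gamma^w+I)^{-1}v_l$, which vanishes for $l\notin\sI$. For $f\in\bbR^n$ we have $(Af)_i=\langle\hat h,v_i\rangle$, where $\hat h$ minimizes
$$
E(h)=\sum_iw_i(f_i-\langle h,v_i\rangle)^2+\|h\|^2 .
$$
Since $E(h)=E(\hat h)+(h-\hat h)^T(\Gamma^w+I)(h-\hat h)$, inequality \eqref{eq:sparse} gives $\sum_i\mu_i\langle h-\hat h,v_i\rangle^2\le4E(h)$ for every $h$. The triangle inequality and $(a+2b)^2\le5(a^2+b^2)$ then yield
\begin{equation}\label{eq:ls}
\sum_i\mu_i\big(f_i-(Af)_i\big)^2\le5\Big(\sum_i(\mu_i+w_i)(f_i-\langle h,v_i\rangle)^2+\|h\|^2\Big).
\end{equation}

Fix $s$ and put $j=j(s)$. Take $Y$ from \eqref{eq:transfer} with $t=t_j$, $\lambda=\lambda_j$, and the weights $\mu+w$. Apply \eqref{eq:ls} to each coordinate of the vectors $z_i^s$. For $h$, use $\sqrt{\lambda_j}$ times the matching row of $Y$, placed in the $j$th feature block. Summing over the coordinates and using \eqref{eq:level},
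$$
\frac1n\sum_i\Big\|z_i^s-\sum_{l\in\sI}A_{il}z_l^s\Big\|^2\le5\lambda_jN_{\mu+w}(t_j,\lambda_j)\le25q\lambda_j\le525\big(2T_k(s)+\eps\big).
$$
Replace $\eps$ by $\eps/525$.
\end{proof}

\section{A Sparse Mean Via Rounding}\label{sec:mean}

Averaging the rows of $A$ would approximate $\zbar$ with squared error $O(T_k+\eps)$, possibly with negative weights. To gain the factor $1/k$ and keep the weights nonnegative, we start from $\mu$ and repeatedly round a constant fraction of the weights to zero.

We need three lemmas. The first identifies the linear statistics that each round must preserve.

\begin{lemma}\label{lem:space}
Fix a ladder, and let $w\ge0$ satisfy $\sum_iw_i\ell_{ij}\le q$ for all $j$. There is a subspace $V\subseteq\bbR^n$ of dimension at most $D:=(J+1)(4q+2)$, containing $\mathbf 1$ and every $(\ell_{ij})_i$, with the following property. For each $s$ one can write $z_i^s=y_i+r_i$, where each coordinate of $y_i$, as a function of $i$, belongs to $V$, and
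$$
\sum_iw_i\|r_i\|^2\le12q\lambda_{j(s)}.
$$
\end{lemma}

\begin{proof}
By \eqref{eq:Nw}, $N_w(t_j,\lambda_j)\le2q$. So there is an orthogonal projection $P_j$ with
\begin{equation}\label{eq:proj}
\operatorname{rank}P_j\le4q,\qquad\|(I-P_j)\Sigma_{t_j}^w(I-P_j)\|\le5\lambda_j.
\end{equation}
For example, project onto the eigenvectors with eigenvalue above $\lambda_j$. Let $V$ be spanned by $\mathbf 1$, the score vectors, and all vectors $(\langle h,P_jz_i^{t_j}\rangle)_i$ with $h\in\bbR^n$ and $0\le j\le J$.

Given $s$, put $j=j(s)$, take $Y$ from \eqref{eq:transfer} with $t=t_j$ and $\lambda=\lambda_j$, and set $y_i=YP_jz_i^{t_j}$. Then
$$
r_i=(z_i^s-Yz_i^{t_j})+Y(I-P_j)z_i^{t_j},
$$
and the second term has weighted sum of squares at most $5\lambda_j\|Y\|_F^2$. Since $(a+\sqrt5\,b)^2\le6(a^2+b^2)$, we get $\sum_iw_i\|r_i\|^2\le6\lambda_jN_w(t_j,\lambda_j)\le 12q\lambda_j$.
\end{proof}

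The second lemma reduces all bandwidths to a finite list, whose length is nearly linear in the number of remaining points.

\begin{lemma}\label{lem:net}
Fix a ladder, a set of $p$ indices, and $0<\eta\le1/4$. There is $\sS\subset[0,\infty)$ with $|\sS|\le C(p+J)\log^3(1/\eta)$ such that
$$
\sup_{s\le t_j}\delta^TK_s\delta\le2\max_{s\in\sS,\ s\le t_j}\delta^TK_s\delta+3\eta
$$
for every $j$ and every $\delta$ supported on these indices with $\|\delta\|_1\le1$.
\end{lemma}

\begin{proof}
Among the $p$ points, let $\kappa(r)$ be the largest size of a subset whose pairwise distances exceed $r$. If some pair is at distance $r>0$, then $\kappa(r/4)>\kappa(2r)$. Otherwise every point would lie within $r/4$ of a largest $2r$-separated set, and every distance would be at most $r/2$ or more than $3r/2$. Thus any sequence of nonzero distances with successive ratios at least $8$ has at most $p$ terms. It follows that the nonzero squared distances lie in $O(p)$ dyadic intervals.

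Call $[2^a,2^{a+1}]$ \emph{active} if it contains an $s$ with $\eta\le s\|x_i-x_l\|^2\le\ln(1/\eta)$ for some pair of these points. There are $O(p\log(1/\eta))$ active intervals. Cut $[0,\infty)$ at their endpoints and at the finite $t_j$, and put $0$ and all cut points in $\sS$.

Let $g(s)=\delta^TK_s\delta\ge0$. On an inactive piece, each relevant entry of $K_s$ stays in $[0,\eta]$ or stays in $[1-\eta,1]$. So $g$ is within $\eta$ of its value at the left endpoint.

Now consider an active piece with midpoint $s_0$. Its points satisfy $|s-s_0|\le s_0/3$. The function $g$ is entire, and $|g|\le1$ on the right half-plane. By Cauchy's estimates, its Taylor polynomial $P$ at $s_0$ of degree $h=\lceil\log(1/\eta)\rceil$ is within $\eta$ of $g$ on the piece. Add $2h^2+1$ equally spaced points of the piece to $\sS$, including the endpoints. By Markov's inequality for the derivative of a polynomial, $\max|P|$ on the piece is at most twice $\max|P|$ on these points. This proves the claim.
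\end{proof}

The third lemma performs the rounding. Part (i) gives the optimal size, and part (ii) gives the fast algorithm.

\begin{lemma}\label{lem:round}
There are absolute constants $c,C$ with the following property. Let $H\subseteq\bbR^p$ be defined by $D$ homogeneous linear equations, where $1\le D\le cp$, and let $G_1,\dots,G_Q\succeq0$. Call $\sigma\in H\cap[-1,1]^p$ \emph{$\Lambda$-good} if at least $cp$ of its coordinates equal $-1$ and $\sigma^TG_a\sigma\le\Lambda\tr G_a$ for all $a$.
\begin{enumerate}
\item[(i)] A $\Lambda$-good vector exists for $\Lambda=C\log(2+Q/p)$.
\item[(ii)] A randomized algorithm that does not read the $G_a$ finds, in time $O(pD^2)$, a vector that is $C\log(2Q/\beta)$-good with probability at least $1-\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may replace $\sigma$ by $-\sigma$ at the end, so it is enough to make a constant fraction of the coordinates equal to $\pm1$.

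Suppose that a random vector satisfies
\begin{equation}\label{eq:mgf}
\bbE e^{\langle\theta,\sigma\rangle}\le e^{2\|\theta\|^2}\quad\text{for all }\theta.
\end{equation}
For a unit vector $v$ and an independent standard normal $\xi$, we have
$$
\bbE e^{\langle v,\sigma\rangle^2/16}=\bbE e^{\xi\langle v,\sigma\rangle/\sqrt8}\le\bbE e^{\xi^2/4}=\sqrt2.
$$
Diagonalizing $G\succeq0$ and using convexity of the exponential gives
\begin{equation}\label{eq:quad}
\Pr(\sigma^TG\sigma>\Lambda\tr G)\le\sqrt2\,e^{-\Lambda/16}.
\end{equation}

(i) We use two published results. The Gaussian correlation inequality \cite{Royen} says that the standard Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. The partial coloring theorem \cite{Roth,RR} gives absolute constants $c',C'>0$ with the following property. If $\mathcal K\subseteq\bbR^p$ is closed, symmetric and convex with Gaussian measure at least $e^{-c'p}$, and $H$ has codimension at most $c'p$, then $C'\mathcal K\cap H\cap[-1,1]^p$ contains a vector with at least $c'p$ coordinates equal to $\pm1$.

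A standard Gaussian vector satisfies \eqref{eq:mgf}. Hence
$$
\mathcal K=\{\sigma:\sigma^TG_a\sigma\le\Lambda'\tr G_a\text{ for all }a\}
$$
has measure at least $(1-\sqrt2e^{-\Lambda'/16})^Q$. This is at least $e^{-c'p}$ when $\Lambda'$ is a large constant multiple of $\log(2+Q/p)$. Part (i) follows.

(ii) Split the coordinates into blocks with sizes between $4D$ and $8D$, and process the blocks in turn, starting from $\sigma=0$. Call a coordinate \emph{frozen} if it equals $\pm1$. In a block of size $b$, repeat the following steps while fewer than $b/4$ of its coordinates are frozen.
\begin{enumerate}
\item Let $P$ be the orthogonal projection onto the vectors of $H$ that are supported on the unfrozen coordinates of the block and are orthogonal to all earlier directions.
\item Choose $i$ maximizing $P_{ii}$, and take the direction $u=Pe_i/\|Pe_i\|$.
\item Let $\gamma$ be a random endpoint of the interval $\{\gamma:\sigma+\gamma u\in[-1,1]^p\}$, chosen to have mean zero. Replace $\sigma$ by $\sigma+\gamma u$.
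\end{enumerate}
Each step freezes a new coordinate, so fewer than $b/4$ earlier directions lie in the current block. Thus $\tr P\ge b-D-b/4-b/4\ge b/4$, and $u_i=\sqrt{P_{ii}}\ge1/2$. The interval in step 3 therefore has length at most $4$.

By Hoeffding's lemma, the conditional expectation of $e^{\gamma\langle\theta,u\rangle-2\langle\theta,u\rangle^2}$ given the past is at most one. The directions are orthonormal, so $\sum_u\langle\theta,u\rangle^2\le\|\theta\|^2$. This proves \eqref{eq:mgf}. Now apply \eqref{eq:quad} and a union bound.

Each new constraint changes $P$ by at most a rank-one update. A block therefore costs $O(D^3)$, and the total cost is $O(pD^2)$.
\end{proof}

We can now construct the sparse mean.

\begin{thm}\label{thm:mean}
For every data set, there is a probability vector $\alpha$ with at most $CkL/\log L$ nonzero entries such that \eqref{eq:mean} holds for all Schoenberg kernels.
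\end{thm}

\begin{proof}
Fix a ladder with ratio $\rho$ and a target size $m\ge CD$, both to be chosen below. Start with $w=\mu$. We maintain that $w$ is a probability vector with $\sum_iw_i\ell_{ij}\le q$ for every $j$.

\emph{One round.} Suppose the support of $w$ has size $p>m$, and put $\zeta=p/m$. The set $\sL=\{i:0<w_i\le2/p\}$ has at least $p/2$ elements. Take $V$ from Lemma \ref{lem:space} and let
$$
H=\Big\{\sigma\in\bbR^{\sL}:\sum_{i\in\sL}w_i\sigma_if_i=0\text{ for all }f\in V\Big\}.
$$
For $\sigma\in H\cap[-1,1]^\sL$, put $\delta_i=w_i\sigma_i$ on $\sL$ and $\delta_i=0$ elsewhere. Then $\|\delta\|_1\le1$. The update $w\leftarrow w+\delta$ preserves the invariant, because $V$ contains $\mathbf 1$ and the scores. For each $s$, Lemma \ref{lem:space} gives
$$
\delta^TK_s\delta=\Big\|\sum_{i\in\sL}w_i\sigma_ir_i\Big\|^2=\sigma^TG_s\sigma,\qquad
\tr G_s=\sum_{i\in\sL}w_i^2\|r_i\|^2\le\frac{24q\lambda_{j(s)}}p,
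$$
where $G_s$ is the Gram matrix of $(w_ir_i)_{i\in\sL}$.

Take $\sS$ from Lemma \ref{lem:net} with $\eta=c_1\eps/\zeta$, where $c_1$ is a small absolute constant. Since $p>J$, we have $|\sS|\le Cp\log^3(1/\eta)$. Lemma \ref{lem:round}(i), applied to $(G_s)_{s\in\sS}$, gives a vector $\sigma$ that is $\Lambda\sqrt\zeta$-good with
$$
\Lambda=C\log L .
$$
Update $w$ using this vector. The support shrinks by a constant factor. If $s'\le t_{j(s)}$, then $\lambda_{j(s')}\le\lambda_{j(s)}$. So Lemma \ref{lem:net} gives, for every $s$,
\begin{equation}\label{eq:round}
\delta^TK_s\delta\le\frac{48\Lambda q\lambda_{j(s)}}{m\sqrt\zeta}+\frac{3c_1\eps}{\zeta}.
\end{equation}

\emph{All rounds.} Stop when the support has size at most $m$, and let $\alpha$ be the final weights. The successive values of $\zeta$ exceed one and decrease geometrically, so $\sum\zeta^{-1/4}\le C$. Sum the square roots of \eqref{eq:round} over the rounds and use \eqref{eq:level}. For small enough $c_1$,
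$$
(\alpha-\mu)^TK_s(\alpha-\mu)\le\frac{C\Lambda}m\big(\rho\,T_k(s)+\eps\big)+\frac\eps2\qquad\text{for all }s.
$$
Thus \eqref{eq:mean} holds as soon as
\begin{equation}\label{eq:size}
m\ge Ck\big(J+1+\rho\Lambda\big).
\end{equation}
Choose $\rho=\sqrt L\ge2$. Then $J+1$ and $\rho\Lambda=C\sqrt L\log L$ are both $O(L/\log L)$.
\end{proof}

For fixed $\eps$, one can list the sets from Theorems \ref{thm:nys} and \ref{thm:mean} for $k=1,2,4,\dots$ in succession. This gives a single ordering of the data, as the greedy $k$-center algorithm does. For every $k$, its first $O(kL)$ points support solutions of \eqref{eq:mean} and \eqref{eq:nys}.

\subsection{Computation of $\sI$, $\alpha$ and $A$}\label{sec:time}

We count exact arithmetic operations, with unit cost for elementary functions and cubic cost for a symmetric eigendecomposition. We assume that bounds $r_-\le\|x_i-x_l\|\le r_+$ on the nonzero distances are given, with $0<r_-\le r_+/4$. The notation $\tilde O$ hides polynomial factors in $\log(nk/\eps)$ and $\log\log(r_+/r_-)$.

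The next lemma is standard leverage sampling with a decreasing ridge parameter \cite{KLMMS,Rudi}. We include the proof because we need an early stopping rule.

\begin{lemma}\label{lem:sample}
Let $\Gamma=\sum_{i=1}^na_ia_i^T$ with $\tr\Gamma\le R$, where $R\ge2$, and let $b\ge1$. There is an algorithm that, with probability at least $1-\beta$, does one of the following.
\begin{itemize}
\item It \emph{rejects}, and $N(\Gamma)>b$.
\item It \emph{accepts} and returns $\hat\Gamma=\sum_iu_ia_ia_i^T\approx\Gamma$ with $\tilde O(b)$ nonzero $u_i\ge0$. It also returns $\hat\tau_i\ge a_i^T(\Gamma+I)^{-1}a_i$ with $\sum_i\hat\tau_i\le3b$.
\end{itemize}
It uses $\tilde O(nb)$ inner products and $\tilde O(nb^2)$ other operations. Here $\tilde O$ hides powers of $\log(nR/\beta)$.
\end{lemma}

\begin{proof}
Let $\theta$ run through $2^h,2^{h-1},\dots,1$, where $h=\lceil\log R\rceil$. We maintain $\hat\Gamma/\theta\approx\Gamma/\theta$, starting from $\hat\Gamma=0$.

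Put $\tau_i(\theta)=a_i^T(\Gamma+\theta I)^{-1}a_i$. The numbers $\hat\tau_i=\frac32a_i^T(\hat\Gamma+\theta I)^{-1}a_i$ lie in $[\tau_i(\theta),3\tau_i(\theta)]$. If their sum exceeds $3b$, then $N(\Gamma)>b$ and we reject. Otherwise, if $\theta=1$, we accept.

In the remaining case, keep each $i$ independently with probability $p_i=\min\{1,C\hat\tau_i\log(2nh/\beta)\}$ and give it weight $u_i=1/p_i$. We have $\tau_i(\theta/2)\le2\hat\tau_i$. Apply the matrix Bernstein inequality \cite{Tropp} to the vectors $(\Gamma+\frac\theta2I)^{-1/2}a_i$, whose span has dimension at most $n$, and apply Chernoff's bound to the sample size. Except with probability $\beta/h$, the invariant holds at $\theta/2$ and the sample has size $\tilde O(b)$.

By the Woodbury identity, the $\hat\tau_i$ can be computed from inner products with the sample within the stated cost.
\end{proof}

\begin{thm}\label{thm:time}
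There is a randomized algorithm that runs in time
$$
\tilde O\big(nk(d+k)+k^{O(1)}\big)
$$
and returns $\sI$ with $|\sI|\le CkL$, a probability vector $\alpha$ on $\sI$, and $A\in\bbR^{n\times\sI}$. With probability at least $0.9$, both \eqref{eq:mean} and \eqref{eq:nys} hold for all Schoenberg kernels simultaneously.
\end{thm}

\begin{proof}
Take $\rho=2$. We make $\tilde O(1)$ calls to Lemma \ref{lem:sample}, each with $R$ polynomial in $k/\eps$, and choose their failure probabilities to sum to at most $1/20$. Each inner product costs $\tilde O(d)$.

\emph{The ladder.} Put $\xi=\lambda_J/n$. Consider the grid consisting of $0$, $\infty$, and the geometric progression of ratio $1+\xi$ that starts at $\xi/r_+^2$ and ends on passing $\ln(1/\xi)/r_-^2$. At adjacent grid points, the entries of $K_t$ differ by at most $\xi$, and hence so do the eigenvalues of $K_t/n$. The values of $N_\mu(t,\lambda_j)$ therefore differ by at most one.

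To test $t$ at level $j$, apply Lemma \ref{lem:sample} with $a_i=(n\lambda_j)^{-1/2}z_i^t$ and $b=2k$. The value $0$ is accepted. If $\infty$ is accepted, set $t_j=\infty$. Otherwise, bisection on the grid finds a rejected point $t_j$ whose predecessor is accepted, using $\tilde O(1)$ tests. In that case $N_\mu(t_j,\lambda_j)>2k$, so monotonicity gives (L2). In both cases $N_\mu(t_j,\lambda_j)\le6k+1\le7k$. One more call with $b=7k$ gives scores $\ell_{ij}=n\hat\tau_i$ that satisfy (L1).

\emph{The matrix $A$.} Apply Lemma \ref{lem:sample} to the vectors $v_i/\sqrt n$ from Theorem \ref{thm:nys}, with $b=(J+1)(q+1)$. Then apply (S) to the $\tilde O(k)$ weighted vectors returned, working in their span. The resulting weights satisfy \eqref{eq:sparse}. If $G$ is the Gram matrix of the $v_i$, then
$$
A=G_{[n],\sI}\big(G_{\sI,\sI}+\operatorname{diag}(w_\sI)^{-1}\big)^{-1}.
$$

\emph{The vector $\alpha$.} We may assume $k\le2/\eps$. Otherwise, use the parameters $\lceil2/\eps\rceil$ and $\eps/2$ for this part. Since the eigenvalue tail is at most one, they give squared error at most $\eps$.

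Follow the proof of Theorem \ref{thm:mean}, using Lemma \ref{lem:round}(ii) with $\beta=c_1/\zeta$ in place of part (i). For small $c_1$, these failure probabilities sum to at most $1/20$. The set $\sS$ and the matrices $G_s$ are needed only in the analysis. For $m\ge L$, the vector in each round is now $\Lambda\sqrt\zeta$-good with $\Lambda=C\log m$. Since $\log k\le L+1$, condition \eqref{eq:size} holds when $m$ is a large constant multiple of $kL$.

It remains to compute the projections \eqref{eq:proj} in each round. Apply Lemma \ref{lem:sample} to $\Gamma=\Sigma^w_{t_j}/\lambda_j$ with $b=2q$. Let $P_j$ project onto the eigenvectors of $\hat\Gamma$ with eigenvalue above $2$. On unit vectors in the range of $P_j$, the quadratic form of $\Gamma$ exceeds $1$, so $\operatorname{rank}P_j\le2N(\Gamma)\le4q$. On unit vectors in the orthogonal complement, it is at most $5$. So \eqref{eq:proj} holds.

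The range of $P_j$ lies in the span of the $\tilde O(k)$ sampled vectors. A spanning set of $V$ can therefore be evaluated in time $\tilde O(nk(d+k))$. Rounding costs $O(nD^2)=\tilde O(nk^2)$, and there are $O(\log n)$ rounds. Finally, let $\sI$ be the union of the two supports.
\end{proof}

\section{Lower Bounds: The Cost of Not Knowing the Kernel}\label{sec:lower}

For a known kernel, $O(k)$ points suffice for both problems, even with $\eps=0$. We now show that the extra factors in Theorems \ref{thm:nys} and \ref{thm:mean} are necessary. The following lemma lets us allow arbitrary real weights.

\begin{lemma}\label{lem:sep}
Let $a(u)$ be a feature map for $e^{-t\|u-u'\|^2}$. For distinct points $u_0,\dots,u_h$,
$$
\dist\big(a(u_0),\operatorname{span}\{a(u_1),\dots,a(u_h)\}\big)^2\ge\prod_{i=1}^h\Big(1-e^{-2t\|u_i-u_0\|^2/h}\Big).
$$
\end{lemma}

\begin{proof}
We may take $a(u)=b(u)^{\otimes h}$, where $b$ is a feature map for the parameter $t/h$. Let $f_i$ be the unit vector along the component of $b(u_0)$ orthogonal to $b(u_i)$. The unit vector $f_1\otimes\dots\otimes f_h$ is orthogonal to $a(u_1),\dots,a(u_h)$. Its squared inner product with $a(u_0)$ is the stated product.
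\end{proof}

\begin{thm}\label{thm:lower}
For every $C_0\ge1$, there are $c_0,\eps_0,k_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $\eps\le\eps_0$. There is a data set in $\bbR$ for which every $\sI$ satisfying
$$
\tfrac1n\tr(K-\tilde K_\sI)\le C_0T_k+\eps\quad\text{for all Gaussian kernels}
$$
has $|\sI|\ge c_0kL$.
\item[(b)] Let $k\ge k_0$ and $2^{-k}\le\eps\le k^{-2}$. There is a data set in $\bbR^k$ for which every $\sI$ satisfying
$$
\min_{\alpha\in\bbR^\sI}\|\zbar-z_\alpha\|^2\le C_0T_k/k+\eps\quad\text{for all Gaussian kernels}
$$
has $|\sI|\ge c_0kL/\log L$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $B=\lceil8C_0\rceil+1$ and $J=\lfloor\log_B(1/(8\eps))\rfloor$, and let $R$ be large. For $j\in[J]$, group $j$ consists of the locations $R^j,2R^j,\dots,(k-1)R^j$, each repeated $B^{J-j}$ times. Its share $m_j$ of the data satisfies
$$
m_j\ge B^{-J}\ge8\eps,\qquad\sum_{i>j}m_i\le\frac{m_j}{8C_0}.
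$$
Take $t=R^{1-2j}$ and let $R\to\infty$. The features of all groups $i<j$ become identical. One dimension for them and $k-1$ dimensions for group $j$ give $T_k(t)\le m_j/(8C_0)+o(1)$. The permitted error is thus at most $m_j/4+o(1)$.

By Lemma \ref{lem:sep}, the feature of each location in group $j$ has squared distance $1-o(1)$ from the span of the features of all other locations. So for large $R$, the set $\sI$ must include at least half of the locations in group $j$. This holds for every $j$, and therefore $|\sI|\ge(k-1)J/2$.

(b) Let $r=\lfloor k/3\rfloor$. Let $J$ be the largest integer with $J\le r$ and $(5\sqrt{C_0}J)^{10J}\le\eps^{-1/2}$. Since $2\log k\le L\le k$, for large $k$ we have $J=\Omega(L/\log L)$, with a constant depending on $C_0$. Put $B=5\sqrt{C_0}J$ and $R=B^4$. Then
\begin{equation}\label{eq:epsbound}
\eps\le\sqrt\eps/k\le B^{-10J}/k.
\end{equation}
With $e_0,\dots,e_r$ orthonormal, the data are the $n=rJ$ points
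$$
x_{i,l}=R^ie_0+B^{-i}e_l,\qquad i\in[J],\ l\in[r].
$$
Suppose $|\sI|\le n/2$. Then for some $j$, at least $r/2$ of the pairs $(j,l)$ are missing from $\sI$. Take $t=R^{1-2j}$ and put $\theta=tB^{-2j}=B^{4-10j}$.

The features factor as $z_{i,l}=a(R^i)\otimes b(B^{-i}e_l)$. Here $a$ is a Gaussian feature map on $\bbR$, and
$$
b(y)=e^{-t\|y\|^2}\bigoplus_{h\ge0}\sqrt{\frac{(2t)^h}{h!}}\,y^{\otimes h}.
$$

We first bound $T_k(t)$. Let $U$ be spanned by the degree-zero vectors $a(R^i)\otimes1$ for $i\in[J]$ and the degree-one vectors $a(R^j)\otimes e_l$ and $a(0)\otimes e_l$ for $l\in[r]$. Then $\dim U\le J+2r\le k$. The contributions to $\dist(z_{i,l},U)^2$ are as follows.
\begin{itemize}
\item Degree zero contributes nothing.
\item Degree one contributes nothing if $i=j$, and at most $2tB^{-2i}\le2\theta B^{-2}$ if $i>j$. If $i<j$, it contributes at most
$$
2tB^{-2i}\|a(R^i)-a(0)\|^2\le4t^2B^{6i}\le4\theta B^{-2}.
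$$
\item Degrees two and higher contribute at most $2t^2\le2\theta B^{-2}$.
\end{itemize}
Hence $T_k(t)\le6\theta B^{-2}$. Using $k\ge2r$ and \eqref{eq:epsbound},
\begin{equation}\label{eq:allowed}
\frac{C_0T_k(t)}k+\eps\le\frac{3\theta}{25rJ^2}+\frac{\theta}{rB^4}<\frac{\theta}{4rJ^2}.
\end{equation}

Now let $\alpha$ be any real vector supported on $\sI$. The component of $\zbar-z_\alpha$ whose second factor is the degree-one vector $e_l$ equals
$$
\sum_{i=1}^J\Big(\frac1n-\alpha_{i,l}\Big)\sqrt{2t}\,B^{-i}e^{-tB^{-2i}}a(R^i).
$$
If $(j,l)\notin\sI$, the squared coefficient of $a(R^j)$ is at least $\theta/n^2$. Also, $t(R^i-R^j)^2\ge R/4$ for $i\ne j$. By Lemma \ref{lem:sep}, the squared distance of $a(R^j)$ from the span of the other $a(R^i)$ is at least $1-Je^{-R/(2J)}\ge1/2$. Components with different $l$ are orthogonal, so
$$
\|\zbar-z_\alpha\|^2\ge\frac r2\cdot\frac{\theta}{2n^2}=\frac{\theta}{4rJ^2}.
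$$
By \eqref{eq:allowed}, this exceeds the permitted error. Therefore $|\sI|>rJ/2$.
\end{proof}

\section{Conclusion}

A data set can be compressed once, before a Schoenberg kernel is chosen, and still meet the spectral error bounds available to methods that know the kernel. The number of points grows by a factor $\Theta(\log(1/\eps))$ for the Nystr\"om approximation. For the kernel mean it grows by $O(\log(1/\eps)/\log\log(1/\eps))$, which is sharp for $2^{-k}\le\eps\le k^{-2}$. With $O(k\log(1/\eps))$ points, the construction retains the attractions of the $k$-center approach of \cite{CS}: its running time is nearly linear in $n$, it yields a valid density, and it need not be repeated during a bandwidth search.

Our benchmark for the mean is $T_k/k$. The best $k$-term approximation of a particular mean can have smaller error, and we do not claim to match it. We have not optimized the constants or tested the algorithm numerically. It remains open whether $O(k\log(1/\eps))$ points also suffice for the analogous Nystr\"om guarantee in the spectral norm.

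\end{document}
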